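# Optimal AND/OR Importance Sampling at Every Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of estimating the partition function of a graphical model of bounded treewidth whose domains may be large or continuous. Suppose the model has $n$ variables and treewidth $w$, and that the posterior of each variable given its context has $\chi^2$-divergence at most $R-1$ from a fixed proposal for that variable. We construct an unbiased AND/OR estimator that attains relative error $\varepsilon$ in time $O_w(R^{w+1}n^2/\varepsilon^2)$, and we prove that no algorithm does better when $R\ge2$. Importance sampling and AND/OR importance sampling can need exponential time on these models, and tensor Monte Carlo needs time $n^{w+2-o(1)}$. We also prove that if the proposal is only known to approximate the marginal of every cluster, however closely, then the optimal exponent of $n$ is $\Theta(w)$.

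## 1 Introduction

The probability of evidence in a Bayesian network and the partition function of a Markov random field are integrals of products of local functions. With $n$ variables, domains of size $d$ and treewidth $w$, exact inference takes time $O(nd^{w+1})$. This is of no help when $d$ is huge or infinite. Importance sampling is indifferent to domain size, but a constant mismatch between proposal and posterior at each variable makes its variance exponential in $n$.

AND/OR importance sampling [Gogate and Dechter, 2008] was introduced to combine the two approaches. It uses conditional independence to recombine a few samples into many virtual ones. This raises the question of how much recombination can save at best. The strongest general method we know of draws $K$ samples per variable and sums over all combinations [Aitchison, 2019, Kuntz et al., 2022]. It needs $K$ to be nearly $n$ and builds tables of size $K^{w+1}$, so the treewidth appears in the exponent of $n$.

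Our idea is to design the AND/OR graph before drawing any samples. Every sample gets a name, and the names of all variables in a context are read from one shared register of about $\log_2 n$ bits. Because the register is short, the graph is small. Because it is scrambled whenever a variable leaves the context, two virtual samples rarely have much in common. We prove that the resulting cost,

$$\Theta_w\!\left(R^{w+1}n^2/\varepsilon^2\right),$$

is optimal in $n$, $\varepsilon$ and the per-variable mismatch $R\ge 2$ simultaneously (Theorems 4.5 and 5.1). The mismatch takes the place of the domain size, and the exponent of $n$ is two at every treewidth. We do not assume bounded degrees, positive functions or decay of correlations.

Section 2 gives the preliminaries. Sections 3 and 4 describe the estimator and bound its variance, and section 5 proves that it is optimal. Section 6 shows that two other natural assumptions on the proposal do not give this rate. Section 7 covers related work and summarizes.

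## 2 Preliminaries

Bold capital letters denote sets of variables and bold small letters denote assignments.

**Definition 2.1 (Graphical Model).** Let $\mathbf V$ be a set of $n$ variables. Each $v\in\mathbf V$ has a finite or standard Borel domain and a *proposal* distribution $Q_v$ on it. Let $Q=\prod_v Q_v$. A *graphical model* is a collection of nonnegative functions, each defined on a subset of the variables, with product $F$. Its *partition function* is $Z=\mathbb E_Q[F]$, assumed positive and finite. Its *posterior* $\pi$ has density $F/Z$ with respect to $Q$.

Thus $F$ is the importance weight. For a Bayesian network it is the product of the conditional probabilities, with evidence instantiated, divided by the proposal densities. Then $Z$ is the probability of evidence.

### 2.1 Pseudo trees and contexts

**Definition 2.2 (Pseudo Tree).** A *pseudo tree* is a rooted tree $T$ on $\mathbf V$ in which the scope of each function lies on one root-to-leaf path. The *context* $\mathrm{ctx}(v)$ consists of the strict ancestors of $v$ that share a function with $v$ or with a descendant of $v$. The *cluster* of $v$ is $\mathbf C(v)=\mathrm{ctx}(v)\cup\{v\}$. The *width* is the largest context size.

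The least possible width is the treewidth [Dechter and Mateescu, 2007]. We assume that a pseudo tree of width at most $w$ is given, where $w\geq1$. If $p$ is the parent of $v$, then $\mathrm{ctx}(v)\subseteq\mathbf C(p)$. Placing each function at its deepest variable gives $F=\prod_v f_v(\mathbf x_{\mathbf C(v)})$.

Evaluating an $f_v$, drawing from a $Q_v$ and performing an arithmetic operation each take unit time. An *$\varepsilon$-estimate* is a random number that lies within $\varepsilon Z$ of $Z$ with probability at least $3/4$.

### 2.2 Measuring the Quality of a Proposal

The posterior factorizes along the pseudo tree. That is, $Q$-almost everywhere,

$$F(\mathbf x)/Z=\prod_v r_v(x_v\mid \mathbf x_{\mathrm{ctx}(v)}),\tag{1}$$

where $r_v(\cdot\mid\mathbf y)$ is the density, with respect to $Q_v$, of the posterior of $v$ given its context. For contexts of posterior density zero we take $r_v=1$. The algorithm has no access to the $r_v$.

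**Definition 2.3 (Mismatch).** A number $R_v$ is a *mismatch bound* for $v$ if $\mathbb E_{Q_v}[r_v(\cdot\mid\mathbf y)^2]\le R_v$ for all $\mathbf y$. We assume that such bounds are given, and we write

$$\Lambda=\max_v\prod_{u\in\mathbf C(v)}R_u .$$

If every $R_v$ equals $R$, then $\Lambda\le R^{w+1}$.

**Example 2.4.** For a uniform proposal on $d$ values, $R_v=d$ is always valid. Bounds that do not depend on the domain follow because $r_v$ is a mixture of the conditional densities of $v$ given all other variables. For instance, $R_v=R$ is valid if changing $x_v$ alone changes $F$ by a factor of at most $R$. It is also valid for a constraint network in which the other variables leave $v$ either no legal value or a legal set of $Q_v$-probability at least $1/R$.

**Example 2.5.** Suppose each $r_v$ happens not to depend on its context and has second moment $R>1$. Importance sampling with $N$ samples has relative variance $(R^n-1)/N$. If $T$ is a chain, all non-root contexts are nonempty and the proposals have no atoms, then no two samples share an AND node. The AND/OR tree and graph means of [Gogate and Dechter, 2008] then coincide with the ordinary sample mean.

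Summing over all combinations of $K$ samples per variable gives relative variance $(1+(R-1)/K)^n-1$. This is polynomial only when $K=\Omega(n/\log n)$, so tables of size $K^{w+1}$ cost $n^{w+2-o(1)}$ in total.

## 3 Sparse AND/OR importance sampling

We begin by reducing variance to a combinatorial question about the overlap of virtual samples. We then construct the estimator and bound its running time.

### 3.1 Recombining Samples by Name

**Definition 3.1 (Naming Scheme).** A *naming scheme* is a distribution on vectors $\ell=(\ell_v)_{v\in\mathbf V}$, where each *name* $\ell_v$ ranges over a finite set. For every $v$ and every possible name $j$, draw $X_v^j$ from $Q_v$ independently. The *sample mean* of the scheme is

$$\widehat Z=\sum_{\ell}\Pr(\ell)\,F\big((X_v^{\ell_v})_{v\in\mathbf V}\big).$$

The scheme may itself be chosen at random, independently of the samples.

Importance sampling gives all variables the same uniformly chosen name. Summing over all combinations gives them independent names.

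**Lemma 3.2.** *The sample mean is unbiased. If $\ell$ and $\ell'$ are independent draws from the same scheme, then*

$$\mathbb E[\widehat Z^2]\le Z^2\;\mathbb E\prod_{v:\,\ell_v=\ell'_v}R_v .$$

*Proof.* Each fixed $\ell$ selects an assignment with law $Q$, so $\mathbb E\widehat Z=Z$.

Fix $\ell$ and $\ell'$, and let $\mathbf x,\mathbf x'$ be the assignments they select. The pairs $(x_v,x'_v)$ are independent across $v$. Expand $F(\mathbf x)F(\mathbf x')/Z^2$ using Equation 1 and integrate from the leaves upward. Once the descendants of $v$ have been integrated out and bounded by constants, the pair $(x_v,x'_v)$ occurs only in $r_v(x_v\mid\mathbf y)\,r_v(x'_v\mid\mathbf y')$.

If $\ell_v\ne\ell'_v$, the two values are independent and the integral is 1. Otherwise they are equal, and the integral is at most $R_v$ by Cauchy–Schwarz. Averaging over $\ell$ and $\ell'$ proves the bound. □

Two goals therefore compete. To keep the overlap small, a typical variable needs about $n$ names. To keep the computation small, the $w+1$ names in a cluster should *jointly* take only $O_w(\Lambda n)$ values. Moreover, the name of a variable must stay fixed for as long as it remains in a context, while the variables around it come and go.

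### 3.2 Computing the Sample Mean on a Sparse Graph

**Definition 3.3 (Step Tree).** The root of the *step tree* is a step that *inserts* the root of $T$. For each child $v$ of a variable $p$, a path hangs below the insertion of $p$. This path *deletes* the variables of $\mathbf C(p)\setminus\mathrm{ctx}(v)$ one at a time and then inserts $v$.

Along any downward path, a variable is *live* between its insertion and its deletion. We add a dummy variable $0$ that is always live. We regard it as a member of every context but do not count it in $w$. Live variables are ordered from oldest to youngest. The *rank* of a live variable is its position in this order, and the dummy has rank 0.

There are at most $(w+2)n$ steps. The live variables always lie in one cluster, so ranks are at most $w+1$. If $u$ and $t$ are live together and $u$ is older, then $u\in\mathrm{ctx}(t)$.

**Definition 3.4 (Prefix Lengths).** From the leaves of $T$ upward, set

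$$\mu_v=1+\frac1{2w}\sum_{t:\,v\in\mathrm{ctx}(t)}\mu_t .$$

Let $m_v=\lceil\log_2(2n/\mu_v)\rceil$, $m_0=0$, $\lambda_u=2^{-m_u}$ and $m=\max_v m_v$.

Summing the recursion gives $\sum_v\mu_v\le n+\frac12\sum_v\mu_v$, so $\sum_v\mu_v\le2n$. Also $\mu_v/(4n)<\lambda_v\le\mu_v/(2n)$. It follows that $m_v\ge0$, that $2^m<4n$, and that

$$\sum_{t:\,u\in\mathrm{ctx}(t)}\lambda_t\le4w\,\lambda_u\qquad\text{for every }u\in\mathbf V\cup\{0\}.\tag{2}$$

Each step has *targets* and *protected* variables:

- The insertion of $v$ has the single target $v$ and protects all other live variables.
- The deletion of $d$ targets the live variables younger than $d$ and protects those older than $d$.

The *guard* of a step is a fixed protected variable $g$ with the largest $m_g$. We use two facts.

**(F1)** The guard of a step belongs to the context of each target. After the step it has smaller rank than each target.

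**(F2)** Along a downward path, a variable $t$ is a target of at most $w$ deletions, because each of them removes a different member of $\mathrm{ctx}(t)$.

Fix the constants

$$\beta=32w^2(w+2),\qquad B=2\beta,\qquad z=\beta^{-(w+1)},\qquad K_v=\lceil R_v/z\rceil .$$

**Definition 3.5 (Register Scheme).** For each deletion, with guard $g$, draw $B$ independent *masks* in $\{0,1\}^m$. Each mask is zero in its first $m_g$ bits and uniform in the others.

Given the masks, generate names by passing an $m$-bit *register*, initially zero, down the step tree. At a step with guard $g$:

- If the step inserts $v$, overwrite the bits after position $m_g$ with fresh uniform bits, and draw a *private index* $k_v$ uniformly from $\{1,\dots,K_v\}$. The name $\ell_v$ consists of $k_v$ and the first $m_v$ bits of the register.
- If the step is a deletion, draw a *symbol* $b$ uniformly from $\{1,\dots,B\}$ and XOR the step's $b$-th mask into the register.

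Where the tree branches, each branch receives a copy of the register and makes independent choices.

**Example 3.6.** Let $w=1$. On a chain, every $m_v$ is about $\log_2n$, and every deletion scrambles the whole register. On a star rooted at its center, the center has $m_v=2$. It has few samples, and nearly the whole register is left to the leaves.

We now describe the AND/OR graph. The *state* at a point of the step tree consists of:

- the register;
- the private indices of the live variables;
- the symbols drawn at those earlier deletions on the path that targeted a currently live variable.

The state determines the name of every live variable $u$. Since the insertion of $u$, the first $m_u$ bits have changed only at deletions that targeted $u$, and the stored symbols allow us to undo those changes. The next state is determined by the current state and the choices made at the next step.

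The graph has an OR node for each step and each state before it, and an AND node for each step and each state after it. The arcs leaving an OR node are the equally likely choices of its step. An insertion arc for $v$ has weight $f_v$, evaluated at the samples named by the new state. A deletion arc has weight 1. The children of an AND node are the OR nodes with the same state at the child steps.

---

**Algorithm 1** Sparse AND/OR Importance Sampling

**Input:** a graphical model, a pseudo tree and mismatch bounds $R_v$
**Output:** an unbiased estimate of $Z$

1. Build the step tree and compute the prefix lengths.
2. Draw the masks and build the AND/OR graph.
3. Draw one sample from $Q_v$ for each variable $v$ and each of its names.
4. From the leaves to the root, give each AND node the product of its children's values (1 at a leaf). Give each OR node the average, over its arcs, of the arc weight times the child's value.
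5. Return the value of the root.

---

THEOREM **3.7** (Complexity). *Algorithm 1 computes the sample mean of the register scheme in time $(2w)^{O(w^2)}\Lambda n^2$.*

*Proof.* Future arc weights depend on the past only through the state, and branches are independent given the state. By induction, the value of a node is the conditional expectation of the product of the weights below it, with masks and samples held fixed. At the root this is $\widehat Z$.

By (F2), a state holds at most $w(w+1)$ symbols. Each step therefore has at most

$$4n\cdot B^{w(w+1)}\cdot(2/z)^{w+1}\Lambda=(2w)^{O(w^2)}\Lambda n$$

states. An OR node at a deletion has $B$ arcs. At an insertion, we merge OR nodes that differ only in the bits about to be overwritten, after which each AND node has one incoming arc. The work per state is thus polynomial in $w$, and there are at most $(w+2)n$ steps. □

## 4 Bounding the Variance

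In this section we show that a single run of Algorithm 1 has constant relative variance.

THEOREM **4.1** (Constant Relative Variance). *The register scheme satisfies $\mathbb E[\widehat Z^2]\le eZ^2$.*

Generate two name vectors independently, using the same masks, and let $\delta$ be the XOR of the two registers. Say that a step with guard $g$ *refreshes* $\delta$ if it replaces the bits after position $m_g$ by independent uniform bits.

Every insertion refreshes $\delta$. At a deletion, the two symbols agree with probability $1/B$, and $\delta$ is then unchanged. Otherwise two independent masks are added, and $\delta$ is refreshed. Each mask is used at only one step. Hence, with the masks treated as random, $\delta$ is a Markov process down the step tree whose branches evolve independently.

Let $J$ be the number of leading zeros of $\delta$, and put

$$\varphi_u=4^{-\max(m_u-J,\,0)} .$$

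This quantity depends only on the first $m_u$ bits of $\delta$, and it equals 1 exactly when they are all zero. A step does not change $\varphi_u$ for a protected variable $u$.

**Lemma 4.2.** *Let $u$ be a target of a step with guard $g$. Given $\delta$ before the step, and given that the step refreshes, the expected new value of $\varphi_u$ is at most $4w\,\varphi_g\lambda_u/\lambda_g$.*

*Proof.* If $m_u\le m_g$, then $\varphi_u$ is unchanged and is at most $4^{m_g-m_u}\varphi_g=(\lambda_u/\lambda_g)^2\varphi_g$. By (F1) and Equation 2, $\lambda_u/\lambda_g\le4w$, which gives the bound.

Otherwise let $D=m_u-m_g>0$, so that $\lambda_u/\lambda_g=2^{-D}$. If $J<m_g$, then $J$ is unchanged and $\varphi_u=4^{-D}\varphi_g$. If $J\ge m_g$, then $\varphi_g=1$, and the expectation is at most $\sum_{i=0}^D2^{-i}4^{-(D-i)}\le2\cdot2^{-D}$. □

Lemma 4.2 ties agreement at a target to agreement at its guard. We keep track of this by charging each step to its guard. Let $\kappa=1/(4w(w+2))$, so that $\beta=8w/\kappa$. Define *charges* from the bottom of the step tree upward:

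$$c(s)=\begin{cases}\kappa\,(\lambda_v+H_s(v))&\text{if $s$ inserts }v,\\[2pt] \kappa\sum_{u\text{ a target of }s}H_s(u)&\text{if $s$ is a deletion.}\end{cases}$$

Here $H_s(u)$ is the total charge of the steps strictly below $s$ whose guard is $u$. Let $H(u)$ be the total charge of all steps whose guard is $u$.

**Lemma 4.3.** *$H(u)\le\lambda_u$ for every $u\in\mathbf V\cup\{0\}$.*

*Proof.* We use induction up the pseudo tree, ending with the dummy. Split the charge of each step guarded by $u$ into its terms, one for each target $t$. By (F1), $u\in\mathrm{ctx}(t)$, so the induction hypothesis applies to $t$.

The insertion of $t$ contributes at most $\kappa(\lambda_t+H(t))$. The deletions that target $t$ contribute at most $\kappa wH(t)$ in total, because by (F2) any step lies below at most $w$ of them. Equation 2 now gives

$$H(u)\le\kappa(w+2)\sum_{t:\,u\in\mathrm{ctx}(t)}\lambda_t\le\lambda_u .\qquad\square$$

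For a step $s$ with guard $g$, let $P_s=\beta^{-\mathrm{rank}(g)}\varphi_g\,c(s)/\lambda_g$. Define the potentials

$$\Psi_s^-=P_s+\sum_{u\text{ live before }s}\beta^{-\mathrm{rank}(u)}\varphi_u\frac{H_s(u)}{\lambda_u},\qquad \Psi_s^+=\sum_{u\text{ live after }s}\beta^{-\mathrm{rank}(u)}\varphi_u\frac{H_s(u)}{\lambda_u}.$$

Ranks and $\varphi$ are evaluated before the step in $\Psi_s^-$ and after it in $\Psi_s^+$. Splitting $H_s$ among the branches below $s$ gives

$$\Psi_s^+=\sum_{s'\text{ a child of }s}\Psi_{s'}^- .\tag{3}$$

Let $I_s=1$ if $s$ inserts a variable $v$ and $\varphi_v=1$ afterwards. Otherwise let $I_s=0$.

**Lemma 4.4.** *Given $\delta$ before step $s$, we have $\mathbb E\exp(zI_s+\Psi_s^+)\le\exp(\Psi_s^-)$.*

*Proof.* Protected variables contribute the same terms to the two sums. Let $Y$ be $zI_s$ plus the targets' terms in $\Psi_s^+$. By Lemma 4.3,

$$0\le Y\le z+\sum_{j\ge1}\beta^{-j}\le1 .$$

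Therefore $\mathbb E e^Y\le1+2\mathbb EY\le\exp(2\mathbb EY)$. It suffices to show that $2\mathbb EY$ is at most $P_s$ plus the targets' terms, if any, in $\Psi_s^-$.

Suppose $s$ inserts $v$. Since $z\le\beta^{-\mathrm{rank}(v)}$ and $I_s\le\varphi_v$, we have $Y\le\beta^{-\mathrm{rank}(v)}\varphi_v\,c(s)/(\kappa\lambda_v)$. By (F1) and Lemma 4.2,

$$2\mathbb EY\le\beta^{-\mathrm{rank}(g)-1}\,\frac{8w}{\kappa}\,\frac{\varphi_g\,c(s)}{\lambda_g}=P_s .\tag{4}$$

Suppose $s$ is a deletion. Conditionally on a refresh, (F1) and Lemma 4.2, summed over the targets, again give Equation 4. With probability $1/B$ there is no refresh. Each target then keeps its value of $\varphi$ and its rank drops by one, so $Y$ equals $\beta$ times the targets' terms in $\Psi_s^-$. Since $2\beta/B=1$, this case contributes exactly those terms to $2\mathbb EY$. □

*Proof of Theorem 4.1.* Let $A_s$ be the sum of $I_{s'}$ over $s$ and all steps below it. We claim that

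$$\mathbb E[\exp(zA_s)\mid\delta\text{ before }s]\le\exp(\Psi_s^-).$$

Given $\delta$ after $s$, the branches are independent. By induction and Equation 3, together they contribute a factor of at most $\exp(\Psi_s^+)$. Lemma 4.4 completes the induction. Before the root step only the dummy is live, so $\Psi^-_{\mathrm{root}}=H(0)\le1$.

The two names of $v$ agree exactly when $I_s=1$ at its insertion and its two private indices agree. Private indices are independent of the registers and of one another. Averaging over them gives a factor $1+(R_v-1)/K_v\le e^z$ for each insertion with $I_s=1$. Hence

$$\mathbb E\prod_{v:\,\ell_v=\ell_v'}R_v\le\mathbb E\exp(zA_{\mathrm{root}})\le e,$$

and Lemma 3.2 applies. □

THEOREM **4.5** (Main Theorem). *For $0<\varepsilon<1$, the average of $\lceil8/\varepsilon^2\rceil$ independent runs of Algorithm 1 is an unbiased $\varepsilon$-estimate of $Z$. It is computed in time $(2w)^{O(w^2)}\Lambda n^2/\varepsilon^2$.*

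*Proof.* Each run has variance at most $(e-1)Z^2<2Z^2$. Apply Chebyshev's inequality and Theorem 3.7. □

The mismatch need not be bounded in every context.

**Corollary 4.6.** *Let $R_v\ge1$ be numbers such that, with $\pi$-probability at least $1-\varepsilon/16$, we have $r_v\le R_v$ for all $v$. Then the average of $\lceil88/\varepsilon^2\rceil$ runs of Algorithm 1 with these numbers is an $\varepsilon$-estimate.*

*Proof.* Write $F=F_1+F_2$, where $F_1=Z\prod_v r_v\mathbf 1[r_v\le R_v]$. Split $Z=Z_1+Z_2$ and the average $\bar Z=\bar Z_1+\bar Z_2$ accordingly.

The truncated densities have integral at most 1 and second moment at most $R_v$. The proofs of Lemma 3.2 and Theorem 4.1 therefore give $\mathrm{Var}(\bar Z_1)\le e\varepsilon^2Z^2/88$. So $|\bar Z_1-Z_1|\le\varepsilon Z/2$ except with probability $1/8$.

Also $\mathbb E\bar Z_2=Z_2\le\varepsilon Z/16$. By Markov's inequality, $|\bar Z_2-Z_2|\le\varepsilon Z/2$ except with probability $1/8$. □

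A second scheme trades a larger exponent of $n$ for a better dependence on $w$.

THEOREM **4.7.** *An unbiased $\varepsilon$-estimate can be computed in time $(2w)^{O(w)}\Lambda n^5/\varepsilon^2$. For constant mismatch, this is polynomial up to width $O(\log n/\log\log n)$.*

*Proof.* Call $T$ a *block*. Remove a centroid from a block $A$, call the remaining components its sub-blocks, and recurse. Give each sub-block $A'$ of $A$ an independent uniform index with $\lceil4|A|/|A'|\rceil$ values.

The nodes whose clusters contain $u$ form a connected subtree. Assign $u$ to the smallest block containing this subtree. The subtree includes that block's centroid, so each block is assigned at most $w+1$ variables. The name of $u$ consists of the indices of its block and all enclosing blocks, together with a private uniform index with $\lceil4(w+1)R_u\rceil$ values.

Let $G_A$ be the expected product in Lemma 3.2, restricted to variables assigned within $A$, given that the indices of $A$ and its enclosing blocks agree. By induction,

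$$G_A\le e^{1/4}\prod_{A'}\Big(1+(G_{A'}-1)\frac{|A'|}{4|A|}\Big)\le e^{1/2}.$$

So $O(1/\varepsilon^2)$ runs suffice.

To compute the sample mean, place at each node $v$ the indices of the blocks containing $v$ and the private indices of $\mathbf C(v)$. These determine the arguments of $f_v$. Each index occupies a connected set of nodes, so $T$ is a junction tree for the indices. Since $|A|/|A'|\ge2$, each table has at most $n\cdot4.5^{\log_2n}(5w+5)^{w+1}\Lambda$ entries. Message passing gives the stated time. □

## 5 Optimality

Algorithm 1 chooses all its evaluation points without looking at the functions. We now show that adaptive methods, including resampling and Markov chain methods, cannot improve on its worst-case rate.

THEOREM **5.1** (Lower Bound). *Let $R\ge2$, $n\ge w+1$ and $0<\varepsilon\le1/10$. Suppose a randomized adaptive algorithm returns an $\varepsilon$-estimate for every model with $n$ variables, width at most $w$ and mismatch bounds $R_v=R$. Then in the worst case it makes at least*

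$$c\,R\lfloor R\rfloor^w\lfloor n/(w+1)\rfloor^2/\varepsilon^2$$

*function evaluations, where $c>0$ is an absolute constant.*

*Proof.* Let $d=\lfloor R\rfloor$, $k=\lfloor n/(w+1)\rfloor$ and $a=3\varepsilon/k$. Put $p_0=5/(4R)\le5/8$ and $p_1=(1+a)p_0\le13/16$.

Under hypothesis $i\in\{0,1\}$, each element $x$ of a large finite set independently receives a *key* with probability $p_i$. Keys are uniform in $\{1,\dots,d\}^w$. The model has $k$ disjoint groups of variables $(x,y_1,\dots,y_w)$, in this order along a chain, with uniform proposals. Each group has the same function, the indicator that $\mathbf y$ is the key of $x$. Any remaining variables occur in no function.

If a fraction $\hat p$ of the elements have keys, then $Z=(\hat p\,d^{-w})^k$. The mismatch is $1/\hat p$ for $x$ and $d$ for each $y_j$. We have $p_0>1/R$ and

$$(p_1/p_0)^k\ge1+3\varepsilon>\frac{1+\varepsilon}{1-\varepsilon}.$$

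As the set grows, $\hat p$ concentrates at $p_i$. For a large enough set, thresholding the algorithm's output therefore identifies each hypothesis with probability at least $0.74$. By Pinsker's inequality, the KL divergence between the two laws of its transcript is at least $0.46$.

Consider an evaluation at $(x,\mathbf y)$ whose answer is not already determined. Let $\gamma$ be the fraction of possible keys already ruled out for $x$. Under hypothesis $i$, the answer is 1 with probability $\theta_i=p_id^{-w}/(1-\gamma p_i)$. Thus

$$\frac{\theta_1}{\theta_0}=1+\frac a{1-\gamma p_1}\le1+6a,\qquad\theta_0\le\frac4{Rd^w},\qquad1-\theta_0\ge\frac38 .$$

This evaluation contributes at most

$$\frac{(\theta_1-\theta_0)^2}{\theta_0(1-\theta_0)}\le\frac{384a^2}{Rd^w}$$

to the divergence. By the chain rule, $\Omega(Rd^w/a^2)$ evaluations are needed. □

For every fixed $w$, Theorems 4.5 and 5.1 show that the optimal time and the optimal number of evaluations are both $\Theta(R^{w+1}n^2/\varepsilon^2)$.

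## 6 Estimation under other assumptions

### 6.1 Proposals that Approximate Cluster Marginals

Proposals are often fitted to posterior marginals, for instance by belief propagation. It is therefore natural to ask whether accuracy on cluster marginals can replace Definition 2.3.

**Definition 6.1 (Cover).** The proposal *$\rho$-covers* the model if the posterior marginal of every cluster has density at most $\rho$ with respect to $Q$.

If $\rho=1+\eta$, then every cluster marginal is within $\eta$ of the proposal in total variation, KL divergence and $\chi^2$-divergence.

THEOREM **6.2.** *Let $0<\varepsilon\le1/10$.*

*(a) For $\rho$-covered models, an $\varepsilon$-estimate can be computed in time $(2w)^{O(w^2)}(\rho n/\varepsilon)^{w+3}$.*

*(b) Let $w\ge3$, $n\ge4^w$ and $0<\eta\le1$. Any algorithm that returns an $\varepsilon$-estimate for all $(1+\eta)$-covered models with $n$ variables and width at most $w$ makes, in the worst case, at least*

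$$\left(\frac{\eta n}{C\,4^w\varepsilon}\right)^{(w-2)/12}$$

*evaluations, where $C$ is an absolute constant.*

The optimal exponent of $n/\varepsilon$ is thus $\Theta(w)$. Taking $w=\lfloor\frac12\log_4n\rfloor$ shows that $n^{\Omega(\log n)}$ evaluations can be necessary even when $\eta=n^{-1/4}$.

*Proof of (a).* The density $r_v$ is the ratio of the marginal densities of $\mathbf C(v)$ and $\mathrm{ctx}(v)$. The denominator is below $\tau$ with $\pi$-probability at most $\tau$. Take $\tau=\varepsilon/(16n)$ and apply Corollary 4.6 with $R_v=\rho/\tau$. □

For (b) we first analyze a guessing game. Take a complete 4-ary tree of height $h$, called the *template*. The children of each internal node form two pairs, indexed by $c\in\{1,2\}$, each with a left and a right member.

An *instance* of a node $t$ is a choice of *address* in $\mathbb Z_M$ for every non-root node on the path to $t$. The instances form a tree in which each internal instance has $4M$ children.

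Every instance has a *secret* in $\mathbb Z_M^2$. The root secret is $(0,0)$ or $(1,1)$ with equal probability. For each internal instance, with secret $(s_1,s_2)$, and for each pair $c$, independently draw two uniform permutations $\sigma,\sigma'$ of $\mathbb Z_M$ and a uniform function $\psi:\mathbb Z_M\to\mathbb Z_M$. The left and right children with address $u$ receive the secrets

$$\big(\sigma(u),\ \psi(\sigma(u))\big)\qquad\text{and}\qquad\big(\sigma'(u),\ \psi(\sigma'(u))+s_c\big).$$

A left and a right child in the same pair *match* if their secrets have the same first coordinate.

**Lemma 6.3.** *Let $M\ge4$. An algorithm that reads at most $q$ leaf secrets and guesses the root secret with probability at least $3/4$ has $q\ge\frac12(\sqrt M/3)^h$.*

*Proof.* We may assume that the algorithm is deterministic. Call a leaf instance *open* once it has been read. Call an internal instance open once two of its open children match. All other instances are *closed*. After each query, reveal the secrets of all open instances for free.

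*Claim.* Given the transcript after any query, the permutations of the closed internal instances are independent and uniform, subject to the revealed first coordinates. If the root is closed, its two possible secrets are equally likely.

A given transcript occurs exactly when the instances it lists as open have the recorded secrets. Fix permutations for the closed instances, consistent with the transcript. Let $p(P,s)$ be the probability that all open strict descendants of $P$ have their recorded secrets, given these permutations and given that $P$ has secret $s$. We show by induction on height that $p(P,s)$ depends on neither the fixed permutations nor $s$. Here $s$ is arbitrary if $P$ is closed, and is the recorded secret if $P$ is open.

Once the open children of $P$ have their recorded secrets, the subtrees of all its children contribute constants, by induction. It remains to consider the probability that the open children have those secrets.

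- If $P$ is open, this probability involves only its recorded secret and its own unfixed random choices.
- If $P$ is closed and has $j$ open children, their first coordinates are correct by consistency. No two of them match, so their second coordinates use distinct entries of the functions $\psi$. The probability is $M^{-j}$.

Bayes' rule at the root proves the claim.

Now consider a query, a closed instance $P$ on its path, and the child $P'$ of $P$ on that path. Whether $P'$ opens during this query is determined by the previous transcript and by the permutations of closed instances at or below $P'$. Suppose it does open, and that $P$ previously had $j\le\sqrt M$ open children. By the claim, the conditional probability that $P$ also opens is at most $j/(M-j)\le2/\sqrt M$.

Let $N_i$ be the final number of open instances at height $i$. At most $N_i/\sqrt M$ instances at height $i+1$ have more than $\sqrt M$ open children. Hence

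$$\mathbb EN_{i+1}\le\frac3{\sqrt M}\,\mathbb EN_i .$$

Since $N_0\le q$, the root opens with probability at most $q(3/\sqrt M)^h$. By the claim, success probability $3/4$ requires this probability to be at least $1/2$. □

*Proof of Theorem 6.2(b).* Let $h=w-2$. We encode the game as a graphical model. It has a label $L_t\in\mathbb Z_M^2$ for each template node and an address $U_t\in\mathbb Z_M$ for each non-root node, all with uniform proposals. It also has a binary switch $S$ with $Q(S=1)=\eta/(1+\eta)$.

Every function equals 1 when $S=0$. When $S=1$, the functions are:

- for each leaf $t$, the indicator that $L_t$ is the secret of the instance selected by the addresses on its path;
- for each internal node $t$ and its $c$-th pair $(t',t'')$, the indicator that $L_{t''}-L_{t'}=(0,(L_t)_c)$;
- a constant $W$ times the indicator that the root label is $(0,0)$.

An evaluation needs at most one leaf secret.

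*Width.* Begin the pseudo tree with $S$ and the root label. For an internal node $t$, hang one branch $L_{t'},L_{t''}$ for each of its pairs below $U_t$, or below the root label if $t$ is the root. Make $U_{t'}$ and $U_{t''}$ the children of $L_{t''}$. A context then contains at most $S$, $h-1$ addresses and two labels, so the width is at most $w$. Each cluster consists of $S$, addresses from one path, and at most three labels.

*Cover.* Let $S=1$. By induction from the leaves, the first two kinds of constraint hold exactly when every label equals the selected secret and every selected pair matches. In such an assignment, the left addresses are free and determine the right addresses from the top down.

In a uniformly chosen assignment of this kind, each address is therefore uniform given all addresses at smaller depths. So the addresses on one path are independent and uniform. Their joint law with any three labels has density at most $M^6$ with respect to the uniform distribution.

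Let $\xi$ indicate that the root secret is $(0,0)$. The number of these assignments depends only on $M$ and $h$. We can therefore choose $W$ so that $\mathbb E_Q[F\mid S=1]=M^{-6}\xi$. Then

$$Z=\frac{1+\eta M^{-6}\xi}{1+\eta}.$$

For either value of $S$, every cluster marginal has density at most $1/Z\le1+\eta$.

*Amplification.* This model has fewer than $4^w$ variables. Take $k=\lfloor n/4^w\rfloor$ disjoint copies with the same secrets, and pad to $n$ variables. Chaining the switches gives a pseudo tree with the same bounds on width and cover.

Let $M=\lfloor(k\eta/(3\varepsilon))^{1/6}\rfloor$. If $M<4$, the claimed bound is less than 1 for large $C$, and it holds because at least one evaluation is always needed. Otherwise the two possible partition functions have ratio

$$(1+\eta M^{-6})^k\ge1+3\varepsilon>\frac{1+\varepsilon}{1-\varepsilon}.$$

An $\varepsilon$-estimate thus identifies the root secret with probability at least $3/4$. By Lemma 6.3, this takes at least $\frac12(\sqrt M/3)^h\ge(M^6/6^{12})^{h/12}$ evaluations. Since $M^6\ge\eta n/(384\cdot4^w\varepsilon)$, the bound follows. □

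The hardness comes from cluster marginals that are small in places. If their densities lie in $[1/\rho,\rho]$, then $r_v\le\rho^2$ and Theorem 4.5 applies.

### 6.2 Proposals that Depend on the Context

One could instead let $Q_v$ depend on the context, and compare it with the posterior only in that same context. This assumption allows exponential cost already at width one.

**Example 6.4.** Let the $t$-th variable of a chain range over $\{0,1\}^t$, and let the proposal append a fair bit to the previous variable. Give every final string importance weight 1, except possibly one hidden string of weight $2^n+1$. Every posterior conditional has density at most 2 with respect to the corresponding proposal conditional. Yet $Z$ is 1 or 2 according to whether the hidden string exists, and deciding this takes $\Omega(2^n)$ evaluations.

## 7 Related Work and Summary

Virtual samples and the AND/OR recursion for the sample mean are due to [Gogate and Dechter, 2008, 2012], who showed that recombination does not increase variance. Summing over all combinations of per-variable samples underlies particle belief propagation [Ihler and McAllester, 2009], tensor Monte Carlo [Aitchison, 2019], product-form estimators [Kuntz et al., 2022] and massively parallel importance sampling [Bowyer et al., 2024]. Averaging over only some of the combinations is the idea of incomplete U-statistics [Blom, 1976], and Lemma 3.2 is a version of the usual overlap calculation for such statistics. For sample size bounds that use no graph structure, see [Chatterjee and Diaconis, 2018, Block and Shetty, 2026].

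The closest earlier rate is for chains. Under regularity conditions, the relative variance of a particle filter grows linearly with the length [Cérou et al., 2011], which gives cost $O(n^2/\varepsilon^2)$. Sparse interaction between particles was studied by [Whiteley et al., 2016]. Divide-and-conquer sequential Monte Carlo applies to general graphs [Lindsten et al., 2017] and satisfies $L^p$ inequalities and limit theorems [Kuntz et al., 2024]. We know of no earlier bound under Definition 2.3 in which the exponent of $n$ is independent of the width.

Some of our tools have familiar antecedents. On a chain, the register resembles a random convolutional code [Viterbi, 1967]. Balanced recursive splitting, used in Theorem 4.7, is standard in inference [Darwiche, 2001]. Theorem 5.1 hides a frequency among independent cells, as do [Ge et al., 2020]. The tree of secrets in Lemma 6.3 is in the spirit of recursive Fourier sampling [Bernstein and Vazirani, 1997].

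In summary, sampling on a designed AND/OR graph estimates the partition function at the optimal cost $\Theta_w(R^{w+1}n^2/\varepsilon^2)$, without resampling or adaptation. Accuracy on conditionals keeps the treewidth out of the exponent of $n$, and covering the cluster marginals does not. The results are theoretical: we ran no experiments, the constant depending on $w$ is large, and exact inference remains faster on small domains. The best dependence on $w$ compatible with the quadratic rate remains open.
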